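# Deciding Differential Privacy of Online Algorithms that Block or Hide Their Last Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

DiP automata model online algorithms that compare noisy query answers with stored noisy values. Chadha, Sistla, Viswanathan and Bhusal (CCS 2023) characterized the privacy of output-distinct DiP automata by a graph condition, well-formedness. It can be checked in PSPACE, and in polynomial time for a fixed number of variables. Their definition of privacy for automata constrains only computations that read the whole input.

We show that these results cannot be extended much further. Under the standard definition, which also observes computations that block, there is a well-formed, output-distinct automaton with two variables whose privacy loss is unbounded. No graph condition can repair this, because privacy depends on the noise rates.

We then give tight bounds for automata without real-valued outputs, under the standing assumptions of that paper and with numbers written in binary. Standard privacy of output-distinct automata is coNP-complete for every fixed number $k\ge4$ of variables. If output distinction is dropped only at states from which no cycle is reachable, privacy is coNEXP-complete under either definition.

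## 1 Introduction

Proofs of differential privacy [9] for threshold algorithms are easy to get wrong, and several published variants of the sparse vector technique are not private [15]. DiP automata (DiPA) were introduced to verify such algorithms automatically on inputs of unbounded length. The model of [5] has one storage variable. Chadha, Sistla, Viswanathan and Bhusal [6] allowed many variables, with guards that are conjunctions of comparisons. For *output-distinct* automata, whose outputs determine their runs, they proved that privacy is equivalent to *well-formedness*. This condition involves no probabilities.

In their setting, each constrained event corresponds to a single run, and hence to a conjunction of inequalities between samples. We study two small departures from that setting.

The first is already present in the model. A DiPA stops when none of its guards holds, and its output is then shorter than its input. The standard definition of privacy [6, Definition 2] constrains this event, but the version for automata [6, Definition 5] does not. We call the former *privacy* and the latter *weak privacy*. The theorems of [6] concern weak privacy.

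The second departure lets the automaton conceal its choices after it has left its last loop. We call a DiPA *almost output-distinct* if output distinction holds at every state from which a cycle is reachable.

**Contributions.** Throughout, automata have no real-valued outputs, satisfy the initialization and strong feasibility assumptions of [6], and have their numbers written in binary.

We first exhibit a well-formed, output-distinct DiPA with two variables that is not private (Theorem 3). This cannot happen with one variable (Corollary 11).

We then characterize privacy and weak privacy of almost output-distinct DiPA (Theorem 5). An output may now arise in several ways, and some of them may leak. The automaton can still be private if, for every choice of inputs, the leaking ways are *masked* by others that are at least comparably likely. Masking is decidable (Theorem 14). However, it depends on the noise rates, and it is hard to decide (Theorem 15). The resulting bounds are as follows, with ours in bold.

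| Class of DiPA | Weak privacy | Privacy |
|---|---|---|
| Output-distinct, fixed $k\ge4$ | in P [6] | **coNP-complete** |
| Output-distinct | PSPACE-complete [6] | **PSPACE-hard, in coNEXP** |
| Almost output-distinct | **coNEXP-complete** | **coNEXP-complete** |

All lower bounds in the last column hold for well-formed automata, which the procedure of [6] accepts. Thus the polynomial-time bound of [6] does not extend to the standard definition unless P = NP. Its PSPACE bound does not survive a hidden loop-free ending, even for weak privacy, unless PSPACE = NEXP.

**Organization.** Sections 2 and 3 give the definitions and the counterexample. Section 4 defines masking, and Sections 5 and 6 prove the characterization. Sections 7 and 8 prove the upper and lower bounds. Related work, restrictions and conclusions follow in Sections 9–11. Two lemmas are proved in the appendices.

## 2 Preliminaries

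All norms and distances are $\ell_\infty$. We use the conventions $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$.

**Laplace Distribution.** The distribution $\mathsf{Lap}(d,\mu)$ has density $\frac d2e^{-d|t-\mu|}$. We call $d>0$ its *rate*. Let $X\in\mathbb R^\nu$ have independent Laplace coordinates of total rate at most $\Lambda$. Moving the means by at most $t$ changes any probability by a factor of at most $e^{\Lambda t}$. We also need to compare two different sets.

**Lemma 1.** *Let $Y,Z\subseteq\mathbb R^\nu$ be measurable. Suppose that for every $y\in Y$, the part of $Z$ within distance $t$ of $y$ has volume at least $v>0$. Then*
$$\Pr[X\in Y]\le e^{\Lambda t}(2t)^\nu v^{-1}\Pr[X\in Z].$$

*Proof.* The density $f$ of $X$ satisfies $vf(y)\le e^{\Lambda t}\int_{Z\cap(y+[-t,t]^\nu)}f$. Integrate over $y\in Y$ and exchange the integrals. ∎

**Differential Privacy.** An input is a finite sequence over $\mathbb R\cup\{\tau\}$. Its *shape* records which letters are $\tau$. Two inputs are *adjacent* if they have the same shape and corresponding real entries differ by at most $1$.

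**Definition 1.** A family of mechanisms $M_\epsilon$ with outputs in $\Gamma^*$ is *private* if there is a $D$ such that
$$\Pr[M_\epsilon(\sigma)=\gamma]\le e^{D\epsilon}\Pr[M_\epsilon(\sigma')=\gamma] \tag{1}$$
for all $\epsilon>0$, all adjacent $\sigma,\sigma'$, and all $\gamma\in\Gamma^*$. It is *weakly private* if this holds whenever $|\gamma|=|\sigma|$.

## 3 DiPA

### 3.1 Syntax and Semantics

We recall the model of [6], omitting real-valued outputs. A DiPA has a finite set $Q$ of states, an initial state, $k$ storage variables, and a finite output alphabet $\Gamma$. Each state $q$ is an *input* or a *non-input* state, and has a rational rate $d(q)>0$ and a rational mean $\mu(q)$.

We write $\mathsf z$ for the current sample. A transition has a source, a guard, a target, an output in $\Gamma$, and a set of variables to which it assigns $\mathsf z$. A guard is a consistent, possibly empty, conjunction of literals $\mathsf z\ge\mathsf x$ and $\mathsf z<\mathsf x$. Two distinct transitions from the same state must have opposite literals on some variable. Guards at non-input states are empty.

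At step $i$, in state $q$, the automaton stops if the input is exhausted or if $\sigma_i$ is of the wrong kind (input states read reals, and non-input states read $\tau$). Otherwise it draws $\mathsf z=X_i$ from $\mathsf{Lap}(d(q)\epsilon,\mu(q)+\sigma_i)$, where $\tau$ counts as $0$. It then takes the transition whose guard holds. If there is none, it stops, and we say that it *blocks*. Its output is the string emitted before it stops.

A *run* is a path of transitions from the initial state. The vertices of its *dependency graph* are its positions. Suppose that the guard at position $j$ reads a variable $\mathsf x$ last assigned at position $i$. Then the literal $\mathsf z\ge\mathsf x$ gives an edge $i\to j$, and $\mathsf z<\mathsf x$ gives an edge $j\to i$. Up to a null event, all guards hold exactly when $X_i\le X_j$ for every edge $i\to j$. A run is *feasible* if its graph is acyclic.

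As in [6], we make two standing assumptions.

- **Initialization.** Every run assigns each variable before reading it.
- **Strong feasibility.** If the graph of a feasible run has a path from one non-input position to another, then the first has the smaller mean.

**Definition 2.** A state is a *tail state* if no cycle of the automaton is reachable from it. A DiPA is *output-distinct* if distinct transitions with a common source have distinct outputs. It is *almost output-distinct* if this holds at all non-tail states. Its *body* is obtained by deleting all transitions that leave tail states.

### 3.2 Well-formedness

A cycle is *non-leaking* if no variable is both assigned and read in it. A DiPA is *well-formed* if it has neither of the following.

- A **leaking cycle**: a run $\rho C$ in which the cycle $C$ assigns and reads a common variable, and $\rho C^n$ is feasible for all $n$.
- A **leaking pair**: a feasible run with two non-overlapping non-leaking cycles, whose graph has a path $i_1\to\dots\to i_s$ from a position on one cycle to a position on the other, with $i_2<i_1$ and $i_{s-1}<i_s$.

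The other two conditions of [6] concern real-valued outputs.

**Theorem 2** ([6, Sections 5–6 and Appendix A]).

1. *A well-formed DiPA is weakly private. A weakly private, output-distinct DiPA is well-formed.*
2. *Well-formedness is decidable in PSPACE, and in polynomial time for fixed $k$.*
3. *Every DiPA has an* augmentation*. This is a graph with at most $|Q|4^{k^2}$ vertices, each lying over a state. Edges are labeled by transitions between the underlying states, and distinct edges leaving a vertex have distinct labels. The feasible runs are exactly the labels of paths from an initial vertex.*

### 3.3 A Well-formed DiPA that is not Private

The automaton $\mathcal A_{\mathsf{block}}$ below has all rates $1$ and all means $0$. Only $q_0$ and $q_1$ are non-input states. It is adapted from the leaking pair in [6, Example 4]: the comparison that creates the leak there is made here by blocking.

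| Source | Guard | Assigns | Output | Target |
|---|---|---|---|---|
| $q_0$ | true | $\mathsf x$ | $\bot$ | $q_1$ |
| $q_1$ | true | $\mathsf y$ | $\bot$ | $q_2$ |
| $q_2$ | $\mathsf z<\mathsf x$ | | $\bot$ | $q_2$ |
| $q_2$ | $\mathsf z\ge\mathsf x$ | | $\top$ | $q_3$ |
| $q_3$ | $\mathsf z\ge\mathsf y$ | | $\bot$ | $q_3$ |
| $q_3$ | $\mathsf z<\mathsf y$ | | $\top$ | $q_4$ |
| $q_4$ | $\mathsf z<\mathsf x$ | | $\bot$ | $q_5$ |
| $q_4$ | $\mathsf z\ge\mathsf x\wedge\mathsf z\ge\mathsf y$ | | $\top$ | $q_5$ |

**Theorem 3.** *$\mathcal A_{\mathsf{block}}$ is well-formed and output-distinct. For every $\epsilon>0$, there is no $D$ for which (1) holds for all adjacent inputs and all outputs.*

*Proof.* Output distinction and initialization are immediate, and no cycle assigns a variable. In any run, each input position has only incoming or only outgoing edges. So no path joins positions $0$ and $1$, which gives strong feasibility. A leaking pair would need a path from the loop at $q_2$ to the loop at $q_3$, and hence from position $0$ to position $1$. Thus the automaton is well-formed.

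Let $\gamma=\bot\bot\,\bot^N\top\,\bot^N\top$. Let $\sigma_a$ consist of $\tau,\tau$, then $N$ copies of $-a$, then $0$, then $N$ copies of $a$, then $0,0$. The output $\gamma$ means that the automaton blocked at $q_4$, that is, $\mathsf x\le\mathsf z<\mathsf y$. If $f$ and $F$ are the density and distribution function of $\mathsf{Lap}(\epsilon,0)$, this output has probability
$$\iint_{x<y}\big(F(x+a)F(a-y)\big)^N(1-F(x))F(y)\big(F(y)-F(x)\big)f(x)f(y)\,dx\,dy .$$
For $a=0$ this is at most $4^{-N}$, since $F(x)F(-y)\le F(y)(1-F(y))$. For $a=1$, the region $-\frac12<x<y<\frac12$ contributes at least $c_\epsilon F(\frac12)^{2N}$, where $c_\epsilon>0$ does not depend on $N$. The inputs $\sigma_0,\sigma_1$ are adjacent and $F(\frac12)>\frac12$, so the ratio is unbounded. ∎

## 4 Masked DiPA

Fix an almost output-distinct DiPA $\mathcal A$.

**Observations and Branches.** Whether the output equals $\gamma$ depends only on the first $|\gamma|+1$ input letters. Accordingly, an *observation* is a pair $(\pi,\gamma)$, where $\pi$ is a shape of length $|\gamma|$ or $|\gamma|+1$.

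The *branches* of $(\pi,\gamma)$ are obtained as follows. Take a run with output $\gamma$ whose steps agree with $\pi$. If $\pi$ has a further letter, of the kind that the last state reads, append a *blocking step*. This is a fictitious transition whose guard has one literal for each variable read at that state, and contradicts every actual guard there. Each choice of run and guard gives a branch. We keep only branches with acyclic dependency graphs.

On an input of shape $\pi$, the probability of $\gamma$ is the sum of the probabilities of the branches. All branches share a *trunk*, their longest prefix that is a run of the body, because the output determines it. At most $|Q|$ steps follow the trunk.

**Templates.** When the body is well-formed, finitely many patterns describe all observations.

**Definition 3.** A *template* is an observation that has a branch, together with a factorization $\rho_0C_1\rho_1\cdots C_r\rho_r$ of its trunk, such that:

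- the trunk has length at most $3|Q|4^{k^2}$; and
- for $1\le i\le r$, the factor $C_i$ is a non-leaking cycle and $\rho_i$ begins with a copy of $C_i$.

Its *expansions* are the observations obtained by repeating the letters that correspond to each $C_i$ some number $n_i\ge1$ of times.

In an expansion, the positions outside the blocks $C_i^{n_i}$ form the *core*. A value stored inside a block is never read, since $C_i$ does not read it and the copy of $C_i$ in $\rho_i$ overwrites it. Non-input positions in blocks are therefore isolated, and we ignore them.

We call the input positions in blocks *leaves*. The $n_i$ copies of one such position form a *class*. All leaves of a class have the same in-neighbors and the same out-neighbors, and these are earlier core positions. Consequently all expansions of a template have the same branches, up to duplication of leaves. We treat each class as a single vertex when speaking of paths.

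**Lemma 4.** *If the body is well-formed, then every observation that has a branch is an expansion of a template.*

*Proof.* Consider a reachable strongly connected component of the augmentation of the body. Its closed walks can be repeated indefinitely. As there is no leaking cycle, no variable is both assigned and read on its edges.

Suppose that some vertex has two outgoing edges in the component. Their guards contain $\mathsf z<\mathsf x$ and $\mathsf z\ge\mathsf x$ for some $\mathsf x$. Following a closed walk through each edge in turn gives a leaking pair, whose path goes through the last assignment to $\mathsf x$. Hence every component that has an edge is a simple cycle.

Lift the trunk to the augmentation. Within such a component, of size $s$, it follows $C^jC'$, where $|C|=s$ and $C'$ is a proper prefix of $C$. If $j\ge2$, make $C^{j-1}$ a block and contract it to one copy. Each component, including its exit edge, then contributes at most three times its size to the length. ∎

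**Scenes.** Fix a template. The core interacts with a class only through the smallest and largest samples of that class. This suggests the following finite-dimensional description.

A *scene* $\theta$ consists of a mean $m_i$ for each core position, with $m_i=0$ at non-input positions, and two reals $w_\alpha^-\le w_\alpha^+$ for each class $\alpha$.

Let $b$ be a branch with $\nu$ core positions, and let $\prec$ denote reachability by a nonempty path in its graph. Define
$$K_b=\{\xi\in\mathbb R^\nu:\ \xi_i\le\xi_j\text{ whenever }i\prec j\},$$
$$\mathsf{lo}_i=\max_{\alpha\prec i}w^+_\alpha,\qquad \mathsf{hi}_i=\min_{i\prec\alpha}w^-_\alpha,\qquad R_b(\theta)=\{\xi\in K_b:\ \mathsf{lo}\le\xi\le\mathsf{hi}\}.$$
The *slack* of $b$ at $\theta$ is $\min_i(\mathsf{hi}_i-\mathsf{lo}_i)$. The branch is *tight* if its slack is zero, and *loose* if its slack is positive. If no path joins two classes, the slack is $+\infty$.

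Both $\mathsf{lo}$ and $\mathsf{hi}$ are nondecreasing along $\prec$. So when the slack is nonnegative, *clamping* each $\xi_i$ to $[\mathsf{lo}_i,\mathsf{hi}_i]$ maps $K_b$ into $R_b(\theta)$. When the slack is negative, $R_b(\theta)$ is empty.

Let $d_i$ be the rate of position $i$ in $b$, and let $X$ have independent coordinates $X_i\sim\mathsf{Lap}(d_i,m_i)$. The *weight* of $b$ is
$$W_b(\theta)=\Pr\big[\operatorname{dist}(X,R_b(\theta))\le1\big].$$

**Definition 4.** A template is *masked* if there is a constant $C$ such that, for every scene $\theta$ and every branch $b$ that is tight at $\theta$,
$$W_b(\theta)\le C\sum_{b'\text{ loose at }\theta}W_{b'}(\theta).$$

For example, the blocking observation in Theorem 3 has a single branch. That branch is tight when $w^+$ for the first loop equals $w^-$ for the second, and nothing masks it.

**Theorem 5.** *An almost output-distinct DiPA is private if and only if its body is well-formed and all its templates are masked. It is weakly private if and only if its body is well-formed and all its templates with $|\pi|=|\gamma|$ are masked.*

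**Stability.** The proof passes through a condition that does not mention $\epsilon$. From now on, $\lesssim$ and $\asymp$ hide positive constants that may depend on the template, but not on the expansion, the means or the scene. Let $\Lambda$ bound the total rate of the core of each branch.

A *mean vector* $m$ for an expansion assigns a real to each position, and $0$ to each non-input position. Let $P_b(m)$ be the probability that independent samples $X_i\sim\mathsf{Lap}(d_i,m_i)$ satisfy all edges of $b$. Put $H(m)=\sum_bP_b(m)$, which is positive.

For $\xi\in K_b$, let $\ell_\alpha(\xi)$ be the maximum of $\xi$ over the in-neighbors of class $\alpha$, and let $u_\alpha(\xi)$ be the minimum over its out-neighbors. If $f$ is the joint density of the core, then
$$P_b(m)=\int_{K_b}f(\xi)\prod_\alpha\prod_{j\in\alpha}\Pr[\ell_\alpha(\xi)\le X_j\le u_\alpha(\xi)]\,d\xi. \tag{2}$$
Let $P_b^{\alpha+}$ be the same integral with $u_\alpha$ replaced by $u_\alpha+1$, for the one class $\alpha$. Define $P_b^{\alpha-}$ similarly, using $\ell_\alpha-1$.

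Call the template *stable* if $H(m)\lesssim H(m')$ whenever $m,m'$ are mean vectors for the same expansion and $\|m-m'\|\le1$.

**Lemma 6.** *If the template is stable, then $P_b^{\alpha\pm}(m)\lesssim H(m)$.*

*Proof.* Let $U$ consist of the leaves of $\alpha$ and all their ancestors. No edge enters $U$ from outside. By acyclicity, no out-neighbor of $\alpha$ lies in $U$. Hence, if the samples satisfy the relaxed constraints of $P_b^{\alpha+}$, then subtracting $1$ on $U$ makes them satisfy all edges of $b$.

The shifted samples have means $m-\mathbf 1_U$. Resetting the non-input means to $0$ costs a factor of at most $e^\Lambda$, and gives a mean vector $m'$ with $\|m-m'\|\le1$. Thus $P_b^{\alpha+}(m)\le e^\Lambda H(m')\lesssim H(m)$. The other sign is symmetric. ∎

**Lemma 7.** *A template is stable if and only if there is a $D$ such that (1) holds for all $\epsilon>0$, all expansions $(\pi,\gamma)$, and all adjacent inputs of shape $\pi$.*

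*Proof.* Given $\sigma$ and $\epsilon$, set $m_i=\epsilon(\mu_i+\sigma_i)$ at leaves and $m_i=\epsilon\sigma_i$ in the core. Multiply all samples by $\epsilon$, and then remove the offsets $\epsilon\mu_i$ from the core. This shows that the probability of $\gamma$ is within a factor $e^{\epsilon\Lambda\max_q|\mu(q)|}$ of $H(m)$. So (1) at $\epsilon=1$ implies stability.

Conversely, assume stability. It suffices to show that $\log H$ is Lipschitz, uniformly over expansions. It is $\Lambda$-Lipschitz in the core means, so consider the leaves.

Fix a class $\alpha$ of rate $d$ and a point $\xi\in K_b$. For $j\in\alpha$, let $p_j$, $p_j^+$ and $p_j^-$ be the probabilities that $X_j$ lies in $[\ell_\alpha,u_\alpha]$, $[u_\alpha,u_\alpha+1]$ and $[\ell_\alpha-1,\ell_\alpha]$, respectively. The quantity $|\partial p_j/\partial m_j|$ is at most the sum of the densities of $X_j$ at $\ell_\alpha$ and $u_\alpha$, and hence at most $e^d(p_j^++p_j^-)$. Moreover,
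$$\sum_{j\in\alpha}p_j^\pm\prod_{l\in\alpha\setminus\{j\}}p_l\le\prod_{j\in\alpha}(p_j+p_j^\pm).$$
Differentiating (2) and applying Lemma 6 gives
$$\sum_{j\in\alpha}\left|\frac{\partial P_b}{\partial m_j}\right|\le e^d\big(P_b^{\alpha+}+P_b^{\alpha-}\big)\lesssim H .$$
Sum over the classes and branches, whose number does not depend on the expansion. ∎

## 5 Masked DiPA are Differentially Private

Write $V_b(\theta)=\Pr[X\in R_b(\theta)]$, where $X$ has the means given by $\theta$.

**Lemma 8.** *Suppose that $b$ has nonnegative slack at $\theta$, and that $\|\theta-\theta'\|\le t$. There is a constant $C_t$, depending only on $t$ and the template, such that:*

1. *$\Pr[\operatorname{dist}(X,R_b(\theta))\le t]\le e^{\Lambda(t+1)}(t+1)^\nu\, W_b(\theta)$;*
2. *$V_b(\theta')\le C_tW_b(\theta)$;*
3. *if $b$ has slack at least $1$ at $\theta'$, then $W_b(\theta)\le C_tV_b(\theta')$.*

*Proof.* The unit neighborhood of $R_b(\theta)$ contains a cube of volume $2^\nu$ around each point of $R_b(\theta)$. Lemma 1, with radius $t+1$, gives part 1.

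Clamping moves each point of $R_b(\theta')$ into $R_b(\theta)$ by a distance of at most $t$. So part 2 follows from part 1 and a change of means.

For part 3, take $\xi\in R_b(\theta)$ and clamp it to $[\mathsf{lo}',\mathsf{hi}'-1]$, where primes refer to $\theta'$. This moves it by at most $t+1$. Adding any vector of $K_b\cap[0,1]^\nu$ to the result gives a point of $R_b(\theta')$. That set of vectors has volume at least $1/\nu!$. Apply Lemma 1 with radius $t+3$, and change the means. ∎

**Proposition 9.** *A masked template is stable.*

*Proof.* Condition on the samples at the leaves, and let $w^-_\alpha$ and $w^+_\alpha$ be the smallest and largest samples in class $\alpha$. Together with the core means, these form a random scene $\theta$, and
$$H(m)=\mathbb E\sum_bV_b(\theta).$$
If $\|m-m'\|\le1$, using the same noise at the leaves gives scenes at distance at most $1$. It therefore suffices to prove that $\sum_bV_b(\theta)\lesssim\sum_bV_b(\theta')$ whenever $\|\theta-\theta'\|\le1$.

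Suppose not. Then there are scenes with $\|\theta_n-\theta'_n\|\le1$ and
$$\sum_bV_b(\theta_n)>n\sum_bV_b(\theta'_n). \tag{3}$$
Regard $0$ as an additional entry of every scene. Pass to a subsequence on which each difference of two entries of $\theta_n$ is bounded or tends to $\pm\infty$. Group together the entries whose differences are bounded. Replace each entry by a fixed representative of its group, using $0$ for the group of $0$. For large $n$, this gives a scene $\hat\theta_n$ within a bounded distance of both $\theta_n$ and $\theta_n'$.

At $\hat\theta_n$, the slack of each branch is eventually zero or tends to $\pm\infty$. If it tends to $-\infty$, then eventually $V_b(\theta_n)=0$. If it tends to $+\infty$, then eventually the slack at $\theta_n'$ is at least $1$. Hence Lemma 8(2), masking, and Lemma 8(3) give, for large $n$,
$$\sum_bV_b(\theta_n)\ \lesssim\sum_{b\text{ tight or loose}}W_b(\hat\theta_n)\ \lesssim\sum_{b\text{ loose}}W_b(\hat\theta_n)\ \lesssim\ \sum_bV_b(\theta_n').$$
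The constants do not depend on $n$. This contradicts (3). ∎

## 6 Differentially Private DiPA are Masked

**Proposition 10.** *A stable template is masked.*

*Proof.* If there are no classes, no branch is tight. Otherwise, let $\theta$ be a scene, and let $N$ be an integer that we will choose independently of $\theta$. Take the expansion with every $n_i=2N$. Let $m$ agree with $\theta$ on the core. In each class $\alpha$, give $N$ leaves the mean $w_\alpha^-$, and the other $N$ leaves the mean $w^+_\alpha$. We prove three estimates.

*(a) A tight branch satisfies $P_b(m)\ge c_NW_b(\theta)$, where $c_N>0$ does not depend on $\theta$.*

Let $\Delta$ be the set of $\zeta\in[0,1]^\nu$ such that $\zeta_j-\zeta_i\ge\frac1{2\nu}$ whenever $i\prec j$. A linear extension of $\prec$ shows that $\Delta$ has positive volume. Put $Z=R_b(\theta)+\Delta\subseteq K_b$. Lemma 1, with radius $2$, gives $W_b(\theta)\lesssim\Pr[X\in Z]$.

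On $Z$, every class satisfies
$$\ell_\alpha\le w^-_\alpha+1,\qquad u_\alpha\ge w_\alpha^+,\qquad u_\alpha-\ell_\alpha\ge\tfrac1{2\nu}.$$
So for each $w\in\{w^-_\alpha,w^+_\alpha\}$, the interval $[\ell_\alpha,u_\alpha]$ contains a subinterval of length $\frac1{2\nu}$ lying within distance $2$ of $w$. Every leaf factor in (2) is therefore bounded below on $Z$ by a positive constant. This proves (a).

*(b) For all large $N$, a loose branch satisfies $P_b(m)\lesssim W_b(\theta)$.*

Let $d$ be the least rate of a class. Suppose that $\xi\in K_b$ is at distance more than $t$ from $R_b(\theta)$. Clamping moves it by more than $t$, so some coordinate has $\xi_i<\mathsf{lo}_i-t$ or $\xi_i>\mathsf{hi}_i+t$. Hence some class has $u_\alpha<w^+_\alpha-t$ or $\ell_\alpha>w_\alpha^-+t$. In either case, $N$ leaf factors are at most $e^{-dt}$ each. By Lemma 8(1),
$$P_b(m)\le\sum_{t=0}^\infty e^{-Ndt}e^{\Lambda(t+2)}(t+2)^\nu\,W_b(\theta).$$
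The series converges when $Nd>\Lambda$.

*(c) There is a $\kappa>0$ such that every branch with slack at most $0$ satisfies $P_b(m)\lesssim(1+\kappa)^{-N}H(m)$, uniformly in $N$.*

Such a branch has a path $\alpha\prec i\prec\beta$ with $w^+_\alpha\ge w_\beta^-$. For $\xi\in K_b$ we have $u_\alpha\le\xi_i\le\ell_\beta$. Therefore $u_\alpha\le w^+_\alpha$ or $\ell_\beta\ge w^-_\beta$.

In the first case, each of the $N$ leaves of $\alpha$ with mean $w_\alpha^+$ satisfies
$$\Pr[u_\alpha\le X_j\le u_\alpha+1]\ge d_\alpha e^{-d_\alpha}\Pr[X_j\le u_\alpha],$$
where $d_\alpha$ is the rate of the class. Put $\kappa=\min_\alpha d_\alpha e^{-d_\alpha}$. Then relaxing $u_\alpha$ multiplies the integrand of (2) by at least $(1+\kappa)^N$. The second case is symmetric. Thus $P_b\le(1+\kappa)^{-N}(P_b^{\alpha+}+P_b^{\beta-})$, and Lemma 6 gives (c).

Now fix $N$ so large that (b) holds and the branches in (c) together contribute at most $H(m)/2$. For every tight branch $b$,
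$$c_NW_b(\theta)\le H(m)\le2\sum_{b'\text{ loose}}P_{b'}(m)\lesssim\sum_{b'\text{ loose}}W_{b'}(\theta).\qquad∎$$

*Proof of Theorem 5.* A run of the body is the only run of $\mathcal A$ with its output. So if $\mathcal A$ is weakly private, then so is its body, which is then well-formed by Theorem 2(1).

Suppose now that the body is well-formed. By Lemma 4, finitely many templates cover all observations of positive probability. Expansion preserves $|\pi|-|\gamma|$. Both statements therefore follow from Lemma 7 and Propositions 9 and 10. ∎

**Corollary 11.** *A well-formed, almost output-distinct DiPA is private if it has one variable, or if the guards are exhaustive at every state that has a transition.*

*Proof.* In both cases a blocking step has at most one edge, so it is not on a path between two leaves. A path between two leaves within a feasible run gives a leaking pair: take every $n_i=2$ and choose the leaves in different copies of their cycles. So no path joins two classes, and no branch is ever tight. ∎

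## 7 Checking whether a DiPA is Masked

The *order type* of a scene is the weak order of its entries together with $0$. A scene of a given order type is determined by the vector $g$ of positive gaps between consecutive distinct values. The sign of each slack depends only on the order type.

For a branch with nonnegative slack, let $\Phi_b(\theta)$ be the minimum over $R_b(\theta)$ of
$$E(\xi)=\sum_id_i|\xi_i-m_i|,$$
and let $O_b(\theta)$ be the set of minimizers. Different branches can have the same minimum, so we need the polynomial factors in their weights as well as the exponential ones.

**Lemma 12.** *For a branch with nonnegative slack,*
$$W_b(\theta)\asymp e^{-\Phi_b(\theta)}\operatorname{vol}\big(O_b(\theta)+[-1,1]^\nu\big). \tag{4}$$
*On each order type, $\Phi_b$ is a rational linear form in $g$. The volume is $\asymp\prod_j(1+L_j(g))$ for a list of at most $\nu$ sums of gaps $L_j$. These forms are computable in polynomial time from the branch and the order type.*

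**Lemma 13.** *The following problem is in NP. The input consists of rational matrices $A,B$ and linear forms $L_1,\dots,L_q$ on $\mathbb R^p$ with nonnegative rational coefficients. The question is whether there is a sequence of points $g\in[0,\infty)^p$ along which every entry of*
$$Ag+B\,\big(\log(1+L_j(g))\big)_{j\le q}$$
*tends to $+\infty$.*

The proofs are in Appendices A and B.

**Theorem 14.** *For almost output-distinct DiPA, privacy and weak privacy are in coNEXP. For output-distinct DiPA with a fixed number of variables, privacy is in coNP.*

*Proof.* We recognize violations nondeterministically. First check the body, using Theorem 2(2), and report a violation if it is not well-formed. Otherwise guess a template, with $|\pi|=|\gamma|$ in the case of weak privacy, and list its branches.

By passing to a subsequence, one sees that the template fails to be masked exactly when the following holds. There are an order type, a branch $b$ that is tight for it, and a sequence of scenes of that type, such that $\log W_b-\log W_{b'}\to+\infty$ for every loose $b'$.

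Guess the order type and $b$. Lemma 12 turns the remaining question into an instance of Lemma 13. Allowing zero gaps does not change the answer, since adding $1$ to all gaps changes each expression by a bounded amount.

The running time is polynomial in the size of $\mathcal A$, the length of the template and the number of branches. The last two are at most exponential. If $\mathcal A$ is output-distinct and $k$ is fixed, a template has polynomial length and at most $2^k$ branches. ∎

## 8 Lower Bounds

**Theorem 15.**

1. *Privacy of well-formed, output-distinct DiPA is coNP-hard with four variables. It is PSPACE-hard when the number of variables is unrestricted.*
2. *Privacy of well-formed, almost output-distinct DiPA is coNEXP-hard.*
3. *Weak privacy of almost output-distinct DiPA is coNEXP-hard.*

The reductions put the leak of $\mathcal A_{\mathsf{block}}$ in competition with one masking branch for each string $c\in\{0,1\}^n$. A long input can force $\mathsf x$ up to a height $h$. Each branch then loses a factor $e^{-dh}$ for every non-input sample of rate $d$ that it places above $\mathsf x$. An earlier part of the run chooses which samples these are. The leak is exposed if some choice makes all $2^n$ masking branches less likely than the leaking branch.

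### 8.1 The Construction

We use $2n$ variables $\mathsf r_{i,a}$, for $1\le i\le n$ and $a\in\{0,1\}$, called *rails*. An *item* is a pair $(J,\omega)$, where $J$ is a nonempty set of rails and $\omega$ is a positive integer.

A *generator* is a nondeterministic program over finitely many bits, all of whose executions terminate. It can set a bit, branch on a bit, branch nondeterministically, and emit an item. Given an execution and $c\in\{0,1\}^n$, let $\mathsf{val}(c)$ be the sum of $\omega$ over the emitted items whose set $J$ contains some $\mathsf r_{i,c_i}$. For a given integer $T\ge1$, the execution *succeeds* if $\mathsf{val}(c)\ge T$ for all $c$.

From a generator and $T$ we build a DiPA in four phases. Every input state has mean $0$ and rate
$$\eta=\frac1{4\,(3|Q|4^{k^2}+|Q|)},$$
which has polynomially many bits. The input positions of any core thus have total rate at most $\frac14$. Each transition in Phases 1–3 has its own output symbol.

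**Phase 1.** Non-input states sample each rail $\mathsf r_{i,a}$ with rate $1$ and mean $2+a$. For endings II and III below, they also sample a variable $\mathsf x_0$ with rate $1$ and mean $0$.

**Phase 2.** An input step stores a reference value in $\mathsf y$. The automaton then initializes the bits and simulates the generator, with one variable $\mathsf b$ per bit.

- To set a bit to $0$ or $1$, use the guard $\mathsf z<\mathsf y$ or $\mathsf z\ge\mathsf y$, respectively, and assign to $\mathsf b$.
- To branch on a bit, use the guards $\mathsf b\le\mathsf z<\mathsf y$ and $\mathsf y\le\mathsf z<\mathsf b$.
- To branch nondeterministically, use the guards $\mathsf z<\mathsf y$ and $\mathsf z\ge\mathsf y$.
- To emit $(J,\omega)$, first sample $\mathsf x$ at a non-input state of rate $\omega$ and mean $4$. Then take an input transition with guard $\mathsf z<\mathsf x\wedge\bigwedge_{\mathsf r\in J}\mathsf z\ge\mathsf r$.

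The positions of this phase that do not belong to emissions are *control positions*. They have no edges to other positions. A wrong branch on a bit creates a cycle in the graph. Correct branches do not: they are satisfied by giving the reference the value $0$, stored bits the values $\pm2$, and tests the values $\pm1$. So feasible runs through this phase correspond exactly to executions.

**Phase 3.** Non-input states sample $\mathsf x$ with rate $1$ and mean $1$, and $\mathsf y$ with rate $d_{\mathsf y}=n+T-\frac12$ and mean $2$. These are followed by the two loops and exits of $\mathcal A_{\mathsf{block}}$ at $q_2$ and $q_3$. From now on, $\mathsf x$ and $\mathsf y$ also denote these two non-input positions.

**Phase 4.** There are three possible endings. All their states are input states, and none of their transitions assigns a variable. A *dead* state has no transitions.

*Ending I* is for $n=1$. One state has two transitions, with distinct outputs, to a dead state. Their guards are
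$$\mathsf z<\mathsf x\qquad\text{and}\qquad \mathsf z\ge\mathsf x\wedge\mathsf z\ge\mathsf y\wedge\mathsf z\ge\mathsf r_{1,0}\wedge\mathsf z\ge\mathsf r_{1,1}.$$

*Ending II* has states $s_1,\dots,s_{n+1}$ and $s_1',\dots,s'_{n+1}$, and is entered at $s_1=s_1'$. All its transitions output $\bot$. For $i\le n$, there are two transitions from $s_i$ to $s_{i+1}$, with guards
$$\mathsf x\le\mathsf z<\mathsf r_{i,0}\qquad\text{and}\qquad\mathsf x\le\mathsf z<\mathsf r_{i,1}\ \wedge\ \mathsf z\ge\mathsf r_{i,0}.$$
There is also a transition from $s_i'$ to $s'_{i+1}$ with guard $\mathsf x_0\le\mathsf z<\mathsf x$. The state $s_{n+1}$ is dead. The state $s'_{n+1}$ has the two guards of $q_4$ in $\mathcal A_{\mathsf{block}}$, both leading to a new dead state.

*Ending III* adds two transitions to ending II. One leaves $s_{n+1}$ with the empty guard, and the other leaves $s'_{n+1}$ with guard $\mathsf x\le\mathsf z<\mathsf y$. Both output a new symbol $\mathsf{stop}$ and lead to a dead state.

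### 8.2 Correctness

**Lemma 16.** *All three automata satisfy the standing assumptions, are almost output-distinct, and have well-formed bodies. With ending I the automaton is output-distinct. With ending I or II it is well-formed.*

*Proof.* Initialization and the statements about outputs are immediate. In any run, a path between non-input positions is composed of paths of the following kinds:
$$\text{rail}\to\text{item},\qquad \mathsf x\to\text{rail},\qquad \mathsf r_{i,0}\to\mathsf r_{i,1},\qquad \mathsf x_0\to\mathsf x,$$
and, with ending III only, $\mathsf x\to\mathsf y$. Each kind strictly increases the mean. This gives strong feasibility.

Executions of the generator have bounded length, so no cycle in Phase 2 can be repeated indefinitely. Leaking cycles can be repeated indefinitely by definition. So can non-leaking cycles on feasible runs [6, Proposition 1]. Hence only the two loops of Phase 3 matter. They assign nothing, and a leaking pair would require a path from $\mathsf x$ to $\mathsf y$. Only runs that output $\mathsf{stop}$ can have such a path. ∎

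**Lemma 17.** *With any of the three endings, the automaton is private if and only if no execution succeeds. With ending III, the same holds for weak privacy.*

*Proof.* We apply Theorem 5.

*The relevant templates.* A branch can be tight only if both loops contribute classes and the branch has a path from $\mathsf x$ to $\mathsf y$. This requires the observation of blocking at the first state of ending I, of blocking after $n$ steps of ending II, or of the output $\mathsf{stop}$ in ending III. Every execution gives such a template. With ending III it gives one with $|\pi|=|\gamma|$. Fix any such template.

Call a branch *bad* if it has a path from $\mathsf x$ to $\mathsf y$, and *good* otherwise. Good branches are always loose. The bad branches are all tight exactly when $\mathsf{lo}_{\mathsf x}=\mathsf{hi}_{\mathsf y}$. Consider such a scene, and call this common value $h$. All finite bounds $\mathsf{lo}_i$ and $\mathsf{hi}_i$ then equal $h$.

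Let $A_b$ be the total rate of the non-input positions reachable from $\mathsf x$, including $\mathsf x$. Let $B_b$ be the total rate of the non-input positions that reach $\mathsf y$, including $\mathsf y$.

With ending I, a branch places its last sample above $\mathsf x$ and below a nonempty subset of $\{\mathsf y,\mathsf r_{1,0},\mathsf r_{1,1}\}$. With endings II and III, there is one bad branch, through the states $s_i'$, and one good branch for each $c$. In all cases the following hold.

- Every bad branch has $B_b\ge d_{\mathsf y}+1$ and $A_b\ge n+T+\frac12$. Some bad branch has $A_b=n+T+\frac12$.
- Every good branch has $B_b=d_{\mathsf y}$, and has $A_b\ge n+1+\mathsf{val}(c)$ for some $c$.
- For every $c$, some good branch has $A_b=n+1+\mathsf{val}(c)$.

*The weights.* The control positions contribute the same factor to (4) in every branch, so we omit them. Each remaining input position in the core is adjacent only to non-input positions.

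Let $\xi^0\in R_b(\theta)$ be the result of clamping the zero vector. For an input position $j$, let $I_j$ be the interval of values allowed by its neighbors when they are placed at $\xi^0$. This interval is nonempty, and its finite endpoints lie in $\{0,h\}$.

Take any $\xi\in R_b(\theta)$, and let $\delta$ be its greatest deviation from $\xi^0$ at a non-input position. Move the non-input coordinates to $\xi^0$. Since $\xi_i^0$ is the point of $[\mathsf{lo}_i,\mathsf{hi}_i]$ nearest to $0$, and non-input rates are at least $1$, this lowers $E$ by at least $\delta$. Then move each input coordinate to the nearest point of $I_j$. This restores feasibility and moves each coordinate by at most $\delta$, so it raises $E$ by at most $\delta/4$.

Hence every minimizer has $\delta=0$, and its input coordinates are the points of the $I_j$ nearest to the $m_j$. The minimizer is therefore unique. By (4), $W_b\asymp e^{-\Phi_b}$, where
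$$\Phi_b=A_b\max(h,0)+B_b\max(-h,0)+\eta\sum_j\operatorname{dist}(m_j,I_j). \tag{5}$$

*Suppose the execution succeeds.* Set all core means to $0$ and all $w_\alpha^\pm$ to $h>0$. The last term of (5) lies in $[0,h/4]$. Some bad branch has $\Phi_b\le(n+T+\frac34)h$, while every good branch has $\Phi_b\ge(n+T+1)h$. Letting $h\to\infty$ shows that the template is not masked.

*Suppose the execution does not succeed.* Choose $c$ with $\mathsf{val}(c)\le T-1$, and let $b'$ be its good branch. Let $b$ be any bad branch. The sum of the first two terms of (5) is smaller for $b'$ than for $b$ by at least $|h|/2$.

If $I_j$ is bounded on one side in $b'$, then it is bounded on that side in $b$. Indeed, trunk input positions have the same neighbors in both branches. Every Phase 4 position of $b$ is bounded on both sides, except for a position after $\mathsf{stop}$, which is isolated in both. Since all finite endpoints lie in $\{0,h\}$, each distance in (5) is larger for $b'$ by at most $|h|$.

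The last term is thus larger for $b'$ by at most $|h|/4$. So $\Phi_{b'}\le\Phi_b$, and $W_b\lesssim W_{b'}$. The template is masked. ∎

*Proof of Theorem 15.* For part 1 we reduce from Partition [14]. Let $\omega_1,\dots,\omega_s$ be positive integers with sum $2T$. Take $n=1$ and ending I. For each $j$, the generator chooses $a\in\{0,1\}$ and emits $(\{\mathsf r_{1,a}\},\omega_j)$. An execution succeeds exactly when it splits the sum evenly. No bits are needed, so the variables are $\mathsf x,\mathsf y,\mathsf r_{1,0},\mathsf r_{1,1}$.

For PSPACE-hardness, take $T=1$ and ending I. The generator simulates a halting polynomial-space machine, and emits $(\{\mathsf r_{1,0},\mathsf r_{1,1}\},1)$ exactly when the machine rejects.

For parts 2 and 3 we reduce from Succinct 3SAT, which is NEXP-complete [16, Section 20.1]. After padding, the clauses and the propositional variables are both indexed by $\{0,1\}^n$, and a circuit returns the three literals of a given clause.

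The generator goes through the propositional variables in order and guesses a value for each. It then scans all clauses $c$ for occurrences of that variable, and emits one item $(J,1)$ per occurrence. If the literal is true, $J$ is the set of all rails. If it is false, then
$$J=\{\mathsf r_{i,1-c_i}:1\le i\le n\},$$
and the item counts toward $\mathsf{val}(c')$ for every $c'$ except $c$. The generator stores only counters, the current guess and the gate values of the circuit, so it has polynomial size. We obtain
$$\mathsf{val}(c)=3\cdot2^n-\#\{\text{false literals of clause }c\}.$$
With $T=3\cdot2^n-2$, some execution succeeds exactly when the formula is satisfiable. Ending II gives part 2, and ending III gives part 3. ∎

**Remark.** The Partition instances $(2,2)$ and $(1,3)$ give well-formed, output-distinct automata that differ only in their rates. The second is private and the first is not. So no condition that ignores the rates can characterize privacy.

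## 9 Related Work

**Comparison with [5, 6].** The model, dependency graphs and the augmentation come from these papers, and we use their results as stated in Theorem 2. Encoding a bit by the order of two stored values is taken from the PSPACE-hardness proof in [6]. That paper asks for necessary conditions for privacy in classes without output distinction. Theorem 5 gives a necessary and sufficient condition for one such class.

**Privacy proof construction.** Replacing many comparisons by their extreme sample is the idea behind the usual analysis of the sparse vector technique [10]. The shift in Lemma 6 is of the kind used in coupling proofs [2]. Farzan, Li, Nikolov and Nittoor [11] use couplings to obtain decision procedures. Masking requires a further step, since it compares the probabilities of different branches with one another.

**Termination.** Bun, Gaboardi and Glinskih [4, Section 8] distinguish termination-sensitive from termination-insensitive privacy for Boolean programs, where the latter conditions on termination. Their complexity results hold for both notions.

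**Decision Procedures and Complexity.** The procedures of [1, 3] treat programs with finite input domains, and the complexity bounds of [4, 12] concern Boolean programs and circuits. For labeled Markov chains, boundedness of probability ratios is undecidable. It is decidable for bounded languages and for finite ambiguity, assuming Schanuel's conjecture [7]. Those procedures also compare linear and logarithmic terms. Lemma 13 needs no conjecture because its coefficients are rational.

## 10 Discussion

**Real-valued outputs.** The counterexample and the lower bounds apply to the full model of [6], since they use a fragment of it. The characterization and the upper bounds are proved only for finite output alphabets. Releasing stored samples can confine other samples to arbitrarily short intervals, which Lemma 8 does not cover.

**Strong feasibility.** We use this assumption only through Theorem 2. The graphs of blocking branches need not satisfy it.

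**Binary rates.** The four-variable lower bound comes from Partition, so it relies on the binary encoding. We make no claim of hardness for a fixed number of variables with unary rates.

**Pure privacy.** All results concern pure differential privacy. The violating events can have very small probability, and we claim no violation of approximate privacy.

## 11 Conclusions

With several storage variables, a well-formed DiPA can leak information by blocking. For almost output-distinct automata without real-valued outputs, privacy is characterized by well-formedness of the body together with masking. The decision problem for this class is coNEXP-complete. For its output-distinct members with a fixed number $k\ge4$ of variables, it is coNP-complete.

For output-distinct automata with arbitrarily many variables, the exact complexity between PSPACE and coNEXP remains open. So do the exact complexity for $k=2,3$ and the extension to real-valued outputs.

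## A Proof of Lemma 12

Write $R,O,\Phi$ for $R_b(\theta),O_b(\theta),\Phi_b(\theta)$, and put $U=[-1,1]^\nu$. The set $O$ is nonempty and compact. The density of $X$ is a constant multiple of $e^{-E}$.

**The estimate (4).** We use Hoffman's bound [13]. For every matrix $M$ there is a constant $C$ with the following property: whenever $\{\xi:M\xi\le a\}$ is nonempty, the distance from any point to this set is at most $C$ times that point's largest constraint violation.

The set $O$ is defined by the constraints of $R$, together with $\sum_i\pm d_i(\xi_i-m_i)\le\Phi$ for all choices of signs. The matrix of this system does not depend on $\theta$. Hence $\operatorname{dist}(\xi,O)\le C(E(\xi)-\Phi)$ for $\xi\in R$.

Since $E$ is $\Lambda$-Lipschitz, every $\xi\in R+U$ satisfies
$$E(\xi)\ge\Phi+(\operatorname{dist}(\xi,O)-1)/C-\Lambda.$$
For a positive integer $t$, the set $O+tU$ is covered by $t^\nu$ translates of $O+U$. Therefore
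$$W_b\lesssim e^{-\Phi}\sum_{t\ge1}e^{-t/C}t^\nu\operatorname{vol}(O+U)\lesssim e^{-\Phi}\operatorname{vol}(O+U).$$
The reverse bound holds because $O+U\subseteq R+U$, and $E\le\Phi+\Lambda$ on $O+U$.

**The set of minimizers.** Minimizing $E$ over $R$ is a linear program. Fix an optimal dual solution. Complementary slackness describes $O$ by making some constraints of $R$ into equalities and imposing, for each $i$, one of
$$\xi_i\ge m_i,\qquad \xi_i\le m_i,\qquad \xi_i=m_i.$$
So $O$ is defined by inequalities $\xi_i\le\xi_j$ and by bounds that are entries of $\theta$.

Let $\underline\xi_i$ and $\overline\xi_i$ be the minimum and maximum of $\xi_i$ over $O$. By this description, they are entries of $\theta$, and $\underline\xi\in O$. Call two coordinates *equivalent* if they agree everywhere on $O$.

Whether a point is feasible and optimal depends only on the weak order of its coordinates and the entries of $\theta$. Indeed, this order determines feasibility, the active constraints, and the subdifferential of $E$. Two scenes of the same order type are related by an increasing bijection of $\mathbb R$, and this bijection maps one set of minimizers onto the other.

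Thus the equivalence relation, and the choice of entries that give $\underline\xi_i$ and $\overline\xi_i$, depend only on the order type. They can be found by polynomially many linear programs, at the scene whose gaps are all $1$. In particular, $\Phi=E(\underline\xi)$ is a linear form in $g$ that is computable in polynomial time.

**The volume.** Let $S$ contain one representative of each equivalence class. We claim that
$$\operatorname{vol}(O+U)\asymp\prod_{i\in S}(1+\overline\xi_i-\underline\xi_i).$$
For the upper bound, note that on $O+U$ each representative lies in $[\underline\xi_i-1,\overline\xi_i+1]$. Every other coordinate is within $2$ of its representative.

For the lower bound, the relation "$\xi_i\le\xi_j$ throughout $O$" is a partial order on $S$. Number $S$ by a linear extension of it. For the $a$-th representative $i$, choose any $t_i\in[(a-1)/|S|,\,a/|S|]$, and give its whole equivalence class the value $(1-t_i)\underline\xi_i+t_i\overline\xi_i$.

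The resulting point satisfies all the bounds. It also satisfies the order constraints, because $\underline\xi$, $\overline\xi$ and $t$ are all nondecreasing along the partial order. So $O$ contains a product of diagonal segments, one per equivalence class, of lengths $(\overline\xi_i-\underline\xi_i)/|S|$. The unit neighborhood of a segment of length $s$ has volume $\gtrsim1+s$. This proves the claim. Each $\overline\xi_i-\underline\xi_i$ is a sum of gaps, so the lemma follows. ∎

## B Proof of Lemma 13

By adding zero columns to $B$, we may assume that every coordinate of $g$ is one of the $L_j$. Introduce variables $v_1,\dots,v_q$ for the logarithms, and put $L_0=0$ and $v_0=0$.

Consider a list of vectors $(g^1,v^1),\dots,(g^s,v^s)$ in $\mathbb R^{p+q}$, with $s\le p+q$. The *profile* of a linear form is the list of its values on these vectors. A profile is *positive* if it is nonzero and its first nonzero entry is positive. Let $\mathsf{lev}(j)$ be the index of the first nonzero entry in the profile of $L_j$, or $s+1$ if there is none.

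Call the list a *certificate* if the following hold for all $0\le i,j\le q$.

1. Every row of $Ag+Bv$ has a positive profile.
2. The profile of $L_j$ is zero or positive.
3. $v_j^l=0$ whenever $l\le\min(s,\mathsf{lev}(j))$.
4. The profile of $v_i-v_j$ is zero if $\mathsf{lev}(i)=\mathsf{lev}(j)$, and positive if $\mathsf{lev}(i)<\mathsf{lev}(j)$.

Once $s$ and the first nonzero index of each of these profiles are guessed, the conditions form a homogeneous linear system of polynomial size. So the existence of a certificate is in NP. We show that a certificate exists exactly when the required sequence does.

**From a sequence to a certificate.** Put $v_j=\log(1+L_j(g))$ along the sequence. After passing to a subsequence, we can write
$$(g,v)=\sum_{l=1}^s\lambda_l\,(g^l,v^l)+O(1),$$
where $s\le p+q$, $\lambda_{s+1}=1$, and $\lambda_l/\lambda_{l+1}\to\infty$ for $l\le s$. This decomposition is standard (see [8]). If the sequence is unbounded, pass to a subsequence whose norms diverge and whose directions converge. Subtract the projection onto the limiting direction, and repeat in its orthogonal complement.

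A form with zero profile stays bounded along the sequence. Any other form is asymptotic to $\lambda_l$ times its first nonzero entry, where $l$ is the index of that entry. This gives conditions 1 and 2, and shows that $1+L_j(g)=\Theta(\lambda_{\mathsf{lev}(j)})$. Hence $v_j=\log\lambda_{\mathsf{lev}(j)}+O(1)$, which gives conditions 3 and 4.

**From a certificate to a sequence.** For a parameter $n\to\infty$, put $\lambda_{s+1}=1$. Define $\lambda_s,\dots,\lambda_1$ in turn by
$$\lambda_l=\begin{cases}\exp\big(\sum_{a=l+1}^sv_j^a\lambda_a\big)&\text{if }l=\mathsf{lev}(j)\text{ for some }j,\\ n\lambda_{l+1}&\text{otherwise.}\end{cases}$$
By condition 4, the choice of $j$ does not matter.

We prove by downward induction that $\lambda_l\ge n\lambda_{l+1}$ for all large $n$. Only the case $l=\mathsf{lev}(i)$ needs an argument. Let $l'=\mathsf{lev}(j)$ be the least level greater than $l$. It exists because $\mathsf{lev}(0)=s+1$.

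By conditions 3 and 4, the profile of $v_i-v_j$ is positive and vanishes at all indices up to $l$. The induction hypothesis therefore gives $\log(\lambda_l/\lambda_{l'})\ge cn$ for some $c>0$ and all large $n$. On the other hand, $\lambda_{l+1}\le n^s\lambda_{l'}$. Hence $\lambda_l/\lambda_{l+1}\ge e^{cn}n^{-s}\ge n$ eventually.

Now put $g=\sum_l\lambda_lg^l$. By condition 2, $g\ge0$ for large $n$. By conditions 2 and 3,
$$\log(1+L_j(g))=\log\lambda_{\mathsf{lev}(j)}+O(1)=\sum_l\lambda_lv_j^l+O(1).$$
The vector in the statement of the lemma therefore equals $\sum_l\lambda_l(Ag^l+Bv^l)+O(1)$. By condition 1, each of its entries tends to $+\infty$. ∎
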